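# Agnostic Detection of Randomly Oriented Anomalies in Compressed Gaussian Data: the Exact Large-Window Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well an unknown anomaly can be detected after lossy compression, optimizing over all encoders and all detectors. Signals are Gaussian windows whose length tends to infinity. Each window is encoded on its own, at fixed rate $R$ and with distortion at most $d$ with high probability. The anomaly is an energy-preserving change in the covariance of the whitened signal, whose orientation is uniformly random and unknown. We find the limit of the best receiver operating characteristic in two regimes: a fixed number of windows, and a growing number of windows with a weak anomaly. In both, the anomaly is assumed to be spread over many directions. Compression enters only through the value $\eta(R,d)$ of a scalar allocation problem. In the second regime it multiplies the number of windows needed by exactly $1/\eta$. Apart from cases that we identify, the compression that minimizes distortion does not maximize $\eta$. For white signals this conflict occurs exactly below $R^*\approx0.906$ bit per sample.

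## I. Introduction

In many monitoring systems a sensor cuts its readings into windows, compresses each window and sends it towards the cloud. A device at the edge of the network sees the compressed stream and must raise an alarm when the monitored plant changes its behaviour. This device knows the normal behaviour, does not know the anomaly, and has too few windows to learn it. The designer needs to know the best performance that is compatible with the available rate and with the distortion that the final user tolerates.

Marchioni, Enttsel, Mangia, Rovatti and Setti [1] posed this problem for Gaussian signals and introduced an ensemble of randomly oriented anomalies. They modelled the compressor by the Gaussian test channel and measured distinguishability by differences of average scores. Their experiments suggest that the best compressor for distortion need not be the best for detection. The three-way trade-off is studied in [2], where the same measures are optimized over Gaussian-additive encoders. Neither work bounds the error probabilities attainable by arbitrary codes and detectors.

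Hypothesis testing under a rate constraint goes back to [3]. That theory concerns error exponents for two known distributions, whereas here the anomalous distribution is unknown and error probabilities do not vanish. Composite alternatives are treated in [4], [5], which give the detection thresholds for a Gaussian mean up to constant factors.

Without compression, our task is the test of a high-dimensional covariance matrix. Cai and Ma [6] computed the power of a test based on squared inner products of the observations, and the local optimality of such tests against dense alternatives is the subject of [7]. Our detectors are compressed versions of that test.

The closest work on the compression side is that of Ordentlich and Polyanskiy [8]. They found the least mean square error in the inner product of two separately quantized white Gaussian vectors. That error is $1-\eta_{\max}(R)$ in the notation of Section IV-C, and the critical rate $R^*$ is their discovery. A bound on the mean square error does not limit a detector, since an encoder might spend its bits on exactly the events that decide the alarm. We need the whole conditional distribution of the inner products.

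In this paper we consider long Gaussian windows that are encoded separately and without feedback. Anomalies are randomly oriented in whitened coordinates and are spread over many directions. We show that: *i)* for a fixed number of windows, the best receiver operating characteristic (ROC) is that of an explicit chi-square test that depends on compression only through a number $\eta(R,d)$; *ii)* for weak anomalies, the same number is the exact efficiency of compressed data relative to raw data; *iii)* minimizing distortion and maximizing $\eta$ are different goals, except in cases that we list. For a white normal signal, the first result covers the ensemble of [1].

The converse adds a negligible number of bits to an arbitrary code so that its cells become sub-Gaussian, and then proves a conditional central limit theorem. The first step uses entropy-constrained quantization [9], in the spirit of the low-entropy decompositions of [10]. The second builds on the Gaussianity of random projections [11] and on Stein-type identities like those used for spin glasses in [12].

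Section II defines the compression schemes and the function $\eta$. Section III defines the anomalies and describes what compressed data retain about them. Section IV states the main theorems, and Section V evaluates them. All lemmas and theorems are proved in the Appendix.

## II. Rate vs. distortion

Normal windows $x_1,\dots,x_m\in\mathbb R^n$ are independent with distribution $\mathcal G(0,\Sigma^{\rm ok})$. Here $\Sigma^{\rm ok}={\rm diag}(\lambda_0,\dots,\lambda_{n-1})$, with $0<\lambda_j\le\lambda_{\max}$ and ${\rm tr}\,\Sigma^{\rm ok}=n$. All limits are for $n\to\infty$. The bound $\lambda_{\max}$ is fixed, and the empirical distribution of the $\lambda_j$ converges weakly to a law $\nu$. The whitened windows are $z_t=(\Sigma^{\rm ok})^{-1/2}x_t$. Expectations over signals refer to the normal case unless stated otherwise.

An *$(R,d)$-scheme* has, for each $n$ and $t$, an encoder $x_t\mapsto y_t$ and a decoder $y_t\mapsto\hat x_t$. For some sequence $\epsilon_n\to0$, the symbol $y_t$ takes at most $2^{n(R+\epsilon_n)}$ values and
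$$\Pr\{\|x_t-\hat x_t\|^2>n(d+\epsilon_n)\}\le\epsilon_n .$$
Encoders may be nonlinear, may change with $t$, and may use independent private randomness. Separate encoding is essential, since an encoder that saw all the windows could run the detector itself and send one bit.

Keeping a fraction $s$ of the energy of a Gaussian component costs $r(s)=-\frac12\log_2(1-s)$ bits. Reverse water-filling [13] keeps $s_\theta(\lambda)=\max\{0,1-\theta/\lambda\}$, where $\int r(s_\theta)\,{\rm d}\nu=R$. It attains the least distortion $D(R)=\int\min\{\theta,\lambda\}\,{\rm d}\nu$. We always assume $R>0$ and $d\ge D(R)$.

An *allocation* is a pair of random variables $(\lambda,s)$ with $\lambda\sim\nu$ and $0\le s<1$. It is *feasible* if $\mathbf E[r(s)]\le R$ and $\mathbf E[\lambda(1-s)]\le d$. Define
$$\eta(R,d)=\max\big\{\mathbf E[s^2]:\ (\lambda,s)\text{ is feasible}\big\}.\tag{1}$$
The maximum exists by weak compactness and the lower semicontinuity of $r$. Moreover $0<\eta\le1-2^{-2R}$.

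The value $s_\theta(\lambda)$ is the only minimizer of $\lambda(1-s)-\theta\ln(1-s)$ on $[0,1)$. Hence it gives the only feasible allocation when $d=D(R)$, and
$$\eta(R,D(R))=\int s_\theta^2\,{\rm d}\nu .\tag{2}$$

Allocations also cover compression along axes other than the principal ones.

**Lemma 1.** *Let $0\preceq S_n\prec I_n$ be symmetric matrices with*
$$-\tfrac12\log_2\det(I_n-S_n)\le nR+o(n),\qquad {\rm tr}[\Sigma^{\rm ok}(I_n-S_n)]\le nd+o(n).$$
*Then every limit point of ${\rm tr}(S_n^2)/n$ equals $\mathbf E[s^2]$ for some feasible allocation.*

When all windows use the same encoder, define the centroids and their covariance by
$$c_t=\mathbf E[z_t\mid y_t],\qquad M=\mathbf E[c_tc_t^\top].$$
We call such a scheme *efficient* if ${\rm tr}(M^2)/n\to\eta(R,d)$ and $y_t$ contains the rounded energy $\min\{\lfloor\|z_t\|^2\rfloor,2n\}$. The energy costs only $O(\log n)$ bits.

**Lemma 2.** *Efficient $(R,d)$-schemes exist. If $d=D(R)$, every scheme that uses the same encoder for all windows becomes efficient once the rounded energy is appended.*

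## III. Anomalies and their detectability

### A. Randomly oriented anomalies

Let $A={\rm diag}(a_0,\dots,a_{n-1})$ with $a_j>-1$ and ${\rm tr}A=0$. Let $U$ be a uniformly distributed orthogonal matrix, drawn once. Given $U$, the anomalous windows are independent with distribution $\mathcal G(0,\Sigma^{\rm ko})$, where
$$\Sigma^{\rm ko}=(\Sigma^{\rm ok})^{1/2}\,(I_n+UAU^\top)\,(\Sigma^{\rm ok})^{1/2}.\tag{3}$$
The strength of the anomaly is $v_n={\rm tr}(A^2)/n$.

A detector is a possibly randomized binary function of $y=(y_1,\dots,y_m)$. Encoders and detector may know $A$ but not $U$. We write $P_{\rm fa}$ for the probability of an alarm on normal windows. We write $P_{\rm d}$ for the probability of an alarm on anomalous windows, averaged over $U$.

If $\Sigma^{\rm ok}=I_n$ and the vector $(1+a_j)_j$ is uniform on its simplex, (3) is the ensemble of [1]. This is the case in which the anomaly-agnostic measure $\zeta$ of [1] vanishes at every distortion.

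For non-white signals, [1] still takes $\Sigma^{\rm ko}=I_n+UAU^\top$. If $\nu$ has positive variance and $v_n$ is bounded, that choice leaves no trade-off once encoders are unrestricted. In fact, $x_t^\top(\Sigma^{\rm ok}-I_n)x_t/n$ tends in probability to the variance of $\nu$ on normal windows. It tends to $0$ on anomalous ones, which have a uniform direction and energy $n+o(n)$. One extra bit then gives vanishing errors. Model (3) removes this shortcut because its average covariance is the normal one.

### B. What compressed data retain

After averaging over $U$, both hypotheses are invariant under a common rotation of the $z_t$. Hence all the evidence is in the energies and inner products
$$e_t=\frac{\|z_t\|^2-n}{\sqrt{2n}},\qquad g_{tu}=\frac{z_t^\top z_u}{\sqrt n}\quad(t<u).$$
We collect them in $e\in\mathbb R^m$ and $g\in\mathbb R^k$, where $k=m(m-1)/2$. For an efficient scheme, $\hat e_t$ denotes $e_t$ computed from the rounded energy, and $\hat g_{tu}=c_t^\top c_u/\sqrt n$.

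The cells of an arbitrary encoder may have any shape, so we first cut them into better pieces. Put $L=\ln n$. The letter $C$ denotes constants that do not depend on $n$.

**Lemma 3.** *Let $z\sim\mathcal G(0,I_n)$ and let $y$ be a finite-valued random variable. There is a finite-valued function $w$ of $(y,z)$, with conditional entropy $H(w\mid y)\le Cn/L$, that determines $y$ and whether $|\|z\|^2-n|\le n^{2/3}$. Call $w$ regular when this inequality holds. Every regular $w$ determines $\lfloor\|z\|^2\rfloor$, and $N=z-\mathbf E[z\mid w]$ satisfies*
$$\mathbf E[(q^\top N)^4\mid w]\le CL^2\|q\|^4\quad\text{for all }q\in\mathbb R^n.\tag{4}$$

Apply this to each window and set $w=(w_1,\dots,w_m)$. Let $\mu_t$ and $K_t$ be the mean and covariance of $z_t$ given $w_t$, and put
$$\tilde g_{tu}=\frac{\mu_t^\top\mu_u}{\sqrt n},\qquad\gamma_{tu}=\frac1n{\rm tr}[(I_n-K_t)(I_n-K_u)].$$
The next Lemma is the core of the converse. Given $w$, the inner products are asymptotically independent Gaussians, and none has variance below $1-\eta$.

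**Lemma 4.** *Fix $m$ and any $(R,d)$-scheme, and let $\eta=\eta(R,d)$.*

*(a) For every $\xi\in\mathbb R^k$, in probability,*
$$\mathbf E\big[{\rm e}^{{\rm i}\xi^\top(g-\tilde g)}\mid w\big]-\exp\Big(-\frac12\sum_{t<u}\xi_{tu}^2(1-\gamma_{tu})\Big)\to0 .$$

*(b) For every $\epsilon>0$ and $t<u$, $\Pr\{-\epsilon\le\gamma_{tu}\le\eta+\epsilon\}\to1$.*

It follows that no scheme is more informative than a Gaussian observation of $g$. Let $e'\sim\mathcal G(0,I_m)$, $g'\sim\mathcal G(0,\eta I_k)$ and $g''\sim\mathcal G(0,(1-\eta)I_k)$ be independent. For a function $F$ on $\mathbb R^{m+k}$, let $\bar F(e',g')$ be the average of $F(e',g'+g'')$ over $g''$.

**Lemma 5.** *Fix $m$ and let $F$ be smooth with compact support. For every $(R,d)$-scheme and every convex $\Psi:\mathbb R\to\mathbb R$,*
$$\limsup\mathbf E\,\Psi\big(\mathbf E[F(e,g)\mid y]\big)\le\mathbf E\,\Psi\big(\bar F(e',g')\big).$$
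*For an efficient scheme, $(\hat e,\hat g,g)$ converges in distribution to $(e',g',g'+g'')$, and $\mathbf E[F(e,g)\mid y]-\bar F(\hat e,\hat g)\to0$ in mean square.*

## IV. Large-window distinguishability

### A. A fixed number of windows

**Theorem 1.** *Fix $m\ge1$ and $\alpha\in(0,1)$, and let $\eta=\eta(R,d)$. Assume (3) with $v_n\to v\in(0,\infty)$ and $\max_j|a_j|=o(\sqrt n)$. Take independent chi-square variables $\chi^2_m$ and $\chi^2_k$, and define $T_\alpha$ and $\beta$ by*
$$\alpha=\Pr\Big\{\frac{v}{1+v}\chi_m^2+\frac{v\eta}{1+v\eta}\chi_k^2>T_\alpha\Big\},\qquad\beta=\Pr\big\{v\chi_m^2+v\eta\,\chi_k^2>T_\alpha\big\}.$$

*(a) For every $(R,d)$-scheme and every sequence of detectors with $\limsup P_{\rm fa}\le\alpha$, we have $\limsup P_{\rm d}\le\beta$.*

*(b) For every efficient scheme, the detector that raises an alarm when*
$$\frac{v}{1+v}\sum_t\hat e_t^2+\frac{v}{1+v\eta}\sum_{t<u}\hat g_{tu}^2>T_\alpha\tag{5}$$
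*has $P_{\rm fa}\to\alpha$ and $P_{\rm d}\to\beta$.*

The optimal encoder does not depend on $\alpha$, $m$ or $A$. One design is therefore optimal along the whole ROC.

In the ensemble of [1], the $1+a_j$ are independent exponential variables divided by their average. Almost surely $v_n\to1$ and $\max_j|a_j|=O(\ln n)$. Conditioning on $A$ shows that Theorem 1 applies with $v=1$. Although $\Sigma^{\rm ko}$ tends to $I_n$ entry by entry [1, Theorem 2], these anomalies remain distinguishable from a white signal.

### B. Weak anomalies

Let $\Phi$ be the standard Gaussian distribution function.

**Theorem 2.** *Fix $\alpha\in(0,1)$, let $\eta=\eta(R,d)$, and let $m\to\infty$ at any speed relative to $n$. Assume (3) with $mv_n\to\tau\in(0,\infty)$ and $\max_j|a_j|=O(m^{-1/2})$. Put*
$$\beta=\Phi\Big(\Phi^{-1}(\alpha)+\frac{\tau\eta}{2}\Big).$$

*(a) For every $(R,d)$-scheme and every sequence of detectors with $\limsup P_{\rm fa}\le\alpha$, we have $\limsup P_{\rm d}\le\beta$.*

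*(b) For every efficient scheme, the detector that raises an alarm when*
$$\frac1{\eta mn}\sum_{t<u}{\rm tr}\big[(c_tc_t^\top-M)(c_uc_u^\top-M)\big]>\Phi^{-1}(1-\alpha)\tag{6}$$
*has $P_{\rm fa}\to\alpha$ and $P_{\rm d}\to\beta$.*

The proof also shows that the best value for raw data is obtained by setting $\eta=1$. This is the power of the test in [6]. Thus $m$ optimally compressed windows are worth exactly $\eta m$ raw ones.

The square in (1) has a simple reason. A detector that does not know the anomaly must compare windows with each other. A component that keeps a fraction $s$ of its energy in each window keeps a fraction $s^2$ of the energy of the product. Distortion is linear in $s$, so the two goals favour different allocations.

### C. Distinguishability vs. distortion

Let $s^*\approx0.715$ be the solution in $(0,1)$ of $s=-2(1-s)\ln(1-s)$, and let $R^*=r(s^*)\approx0.906$. Define
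$$\eta_{\max}(R)=\begin{cases}(s^*)^2R/R^*&R<R^*,\\(1-2^{-2R})^2&R\ge R^*.\end{cases}$$

**Theorem 3.** *(a) For every $\nu$, $\max_d\eta(R,d)=\eta_{\max}(R)$.*

*(b) We have $\eta(R,D(R))=\eta_{\max}(R)$ in exactly two cases: $R\ge R^*$ and $\nu$ is a point mass, or $R<R^*$ and $s_\theta(\lambda)\in\{0,s^*\}$ for $\nu$-almost every $\lambda$.*

*(c) Let $\Sigma^{\rm ok}=I_n$, $R<R^*$ and $d^*=1-s^*R/R^*$. For $2^{-2R}\le d\le d^*$,*
$$\eta(R,d)=(1-d)s_d,\qquad\text{where}\quad\frac{r(s_d)}{s_d}=\frac R{1-d}.$$
*For $d\ge d^*$, $\eta(R,d)=\eta_{\max}(R)$.*

In case (c), the optimal encoder describes a fraction $(1-d)/s_d$ of the components and discards the others, although all have the same variance.

## V. Numerical examples

The following values are evaluations of the formulas above. For a white signal, the table compares distortion-optimal and detection-optimal compression. The last column is the factor by which the former increases the number of windows needed in Theorem 2.

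| $R$ | $D(R)$ | $\eta(R,D(R))$ | least $d$ attaining $\eta_{\max}$ | $\eta_{\max}(R)$ | factor |
|---|---|---|---|---|---|
| 0.10 | 0.871 | 0.0168 | 0.921 | 0.0565 | 3.37 |
| 0.25 | 0.707 | 0.0858 | 0.803 | 0.141 | 1.65 |
| 0.50 | 0.500 | 0.250 | 0.605 | 0.282 | 1.13 |
| 1.00 | 0.250 | 0.563 | 0.250 | 0.563 | 1 |

The factor diverges as $R\to0$, because $\eta(R,D(R))$ is quadratic in $R$ while $\eta_{\max}(R)$ is linear.

For non-white signals the conflict persists above $R^*$. Suppose that one tenth of the components have variance $9.1$ and the others have variance $0.1$. At $R=1$, reverse water-filling gives $d\approx0.039$ and $\eta\approx0.431$. The uniform allocation gives $d=0.25$ and $\eta\approx0.563$.

## VI. Conclusion

For long, separately encoded Gaussian windows and the anomalies of Theorems 1 and 2, the allocation problem (1) gives the exact trade-off between rate, distortion and anomaly-agnostic detection. Ordinary quantizers with a suitable allocation, an energy field and a detector based on inner products are asymptotically optimal among all systems. In this setting the conflict between distortion and distinguishability observed in [1] holds for all codes, apart from the cases in Theorem 3(b). The results do not cover variable-rate coding, feedback, or anomalies concentrated in a few directions.

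## Appendix

We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. Symmetric matrices form a Euclidean space with inner product ${\rm tr}(QQ')$.

### Proof of Lemma 1

Let $s_l$ and $q_l$ be the eigenvalues and orthonormal eigenvectors of $S_n$. Give mass $(q_l)_j^2/n$ to the point $(\lambda_j,s_l)$. The marginals of this law are the two empirical eigenvalue distributions. Under it, the means of $r(s)$, $\lambda(1-s)$ and $s^2$ are
$$-\frac1{2n}\log_2\det(I_n-S_n),\qquad\frac1n{\rm tr}[\Sigma^{\rm ok}(I_n-S_n)],\qquad\frac1n{\rm tr}(S_n^2).$$
Pass to a weakly convergent subsequence on $[0,\lambda_{\max}]\times[0,1]$. Since $r$ is lower semicontinuous with $r(1)=\infty$, the limit is a feasible allocation. ∎

### Proof of Lemma 2

Consider any scheme with a common encoder and drop the index $t$. The covariance of $z-c$ is $I_n-M$. Since Gaussians maximize entropy,
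$$n(R+\epsilon_n)\ge I(z;y)\ge-\tfrac12\log_2\det(I_n-M).$$
Project $\hat x$ on the ball of radius $2\sqrt n$. With probability tending to $1$, this ball contains $x$ and the error does not grow. After the projection, $\|x-\hat x\|^2/n$ has a bounded second moment, so its mean is at most $d+o(1)$. The centroid is the best decoder, hence ${\rm tr}[\Sigma^{\rm ok}(I_n-M)]\le nd+o(n)$.

Lemma 1 now gives $\limsup{\rm tr}(M^2)/n\le\eta$. When $d=D(R)$ there is only one feasible allocation, so ${\rm tr}(M^2)/n\to\eta$. This proves the second claim.

For existence, take an optimal allocation and $\delta\in(0,1)$. Round $s$ down to a multiple of $\delta$. Cut $[0,\lambda_{\max}]$ into intervals of length at most $\delta$, at points that are not atoms of $\nu$. Let $b$ range over the pairs made of an interval and a rounded value $s_b$, and let $\pi_b$ be the probability of $b$. Split the coordinates into blocks of sizes $n_b=n\pi_b+o(n)$, with the $\lambda_j$ of each block in the corresponding interval.

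Quantize each block of $z$ with $\pi_b>0$ at rate $r(s_b)$, and discard the other blocks. By the Gaussian rate-distortion theorem [13], the squared error per sample can be made at most $1-s_b+o(1)$, both in probability and in mean. The total rate is at most $R+o(1)$ and the distortion is at most $d+3\delta+o(1)$.

The diagonal blocks $M_b$ of $M$ satisfy ${\rm tr}M_b\ge n_b(s_b-o(1))$. Therefore
$${\rm tr}(M^2)\ge\sum_{b:\pi_b>0}\frac{({\rm tr}M_b)^2}{n_b}\ge n(\eta-2\delta-o(1)).$$
Let $\delta\to0$ slowly with $n$ and append the rounded energy. ∎

### Proof of Lemma 3

Let $y^\circ$ consist of $y$, the indicator of $\{|\|z\|^2-n|\le n^{2/3}\}$ and, on that event, $\lfloor\|z\|^2\rfloor$. Then $H(y^\circ\mid y)\le CL$. Outside the event set $w=y^\circ$. On the event, choose a finite-valued function $z^\circ$ of $z$ with $\|z-z^\circ\|\le1$ and $\|z^\circ\|\le2\sqrt n$.

Condition on a value of $y^\circ$ in the event. Among the finitely many partitions of the range of $z^\circ$, choose one that minimizes
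$$\mathbf E\big\|z^\circ-\mathbf E[z^\circ\mid\text{part}]\big\|^2+L\,H(\text{part}),$$
with entropy in nats. Comparison with the trivial partition gives $H(\text{part})\le4n/L$. Set $w=(y^\circ,\text{part})$, so that $H(w\mid y)\le Cn/L$.

Fix a part, with centroid $\mu^\circ$. Take a subset of it with conditional probability $\pi\in(0,1)$ and centroid $\mu'$. Per unit probability of the part, splitting off the subset lowers the squared error by at least $\pi\|\mu'-\mu^\circ\|^2$. It raises the entropy by the binary entropy of $\pi$, which is at most $\pi\ln({\rm e}/\pi)$. By minimality,
$$\|\mu'-\mu^\circ\|^2\le L\ln({\rm e}/\pi).$$
Apply this to the subset $\{q^\top(z^\circ-\mu^\circ)>\rho\}$, where $\|q\|=1$ and $\rho>0$. We obtain
$$\Pr\{q^\top(z^\circ-\mu^\circ)>\rho\mid w\}\le{\rm e}^{1-\rho^2/L}.$$
Since $\|N-(z^\circ-\mu^\circ)\|\le2$, integrating this tail for $q$ and $-q$ gives (4). ∎

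### Proof of Lemma 4(a)

All the $w_t$ are regular with probability tending to $1$. Every error term below is understood to be multiplied by the indicator of this event. On it, $\|z_t\|,\|\mu_t\|\le2\sqrt n$, and (4) gives
$$\|K_t\|_{\rm op}\le CL,\qquad\|K_t\|_F^2\le CL^2n.\tag{7}$$

*Step 1: one window.* Fix a regular value of $w_t$ and drop $t$. Let $N,N'$ be independent with the conditional law of $z-\mu$, and write $\langle\cdot\rangle$ for the average over them. Let $p\sim\mathcal G(0,(b/n)I_n)$ be independent of them. We claim that, uniformly for bounded $b\ge0$,
$$\mathbf E_p\big\|\langle N{\rm e}^{{\rm i}p^\top N}\rangle-{\rm i}Kp\,\langle{\rm e}^{{\rm i}p^\top N}\rangle\big\|\le CL^2n^{-1/4}.\tag{8}$$

Put $\rho=N^\top N'/n$. Then $|\rho|\le16$, and (4) gives $\langle\rho^4\rangle\le CL^2/n^2$.

Put $\phi_N=\exp(-b\|N\|^2/2n)$ and $\phi=\langle\phi_N\rangle$. We have $\|N\|^2=\|z\|^2-\|\mu\|^2-2\mu^\top N$, and $\|z\|^2$ lies in a unit interval. Hence $\|N\|^2$ has variance at most $CLn$, and $\langle(\phi_N-\phi)^2\rangle\le CL/n$.

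Define $J_N$ by ${\rm e}^{{\rm i}p^\top N}=\phi_N(1+{\rm i}p^\top N)+J_N$. Gaussian integration gives
$$\mathbf E_p[J_N\overline{J_{N'}}]=\phi_N\phi_{N'}({\rm e}^{b\rho}-1-b\rho).$$
Since $\langle N\rangle=0$,
$$\langle N{\rm e}^{{\rm i}p^\top N}\rangle-{\rm i}\phi Kp=\langle(\phi_N-\phi)N\rangle+{\rm i}\langle(\phi_N-\phi)NN^\top\rangle p+\langle NJ_N\rangle .$$
The mean square norms of the three terms on the right are bounded, in order, by
$$\|K\|_{\rm op}\langle(\phi_N-\phi)^2\rangle\le CL^2/n,$$
$$bn\langle(\phi_N-\phi)(\phi_{N'}-\phi)\rho^2\rangle\le bn\langle(\phi_N-\phi)^2\rangle\langle\rho^4\rangle^{1/2}\le CL^2/n,$$
$$Cn\langle|\rho|^3\rangle\le CL^{3/2}n^{-1/2}.$$
Moreover,
$$\mathbf E_p|\langle{\rm e}^{{\rm i}p^\top N}\rangle-\phi|^2=\langle\phi_N\phi_{N'}({\rm e}^{b\rho}-1)\rangle\le C(L/n)^{1/2},$$
and $\mathbf E_p\|Kp\|^2\le CL^2$. The Cauchy–Schwarz inequality gives (8).

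*Step 2: all windows.* Set $\xi_{ut}=\xi_{tu}$, $N_t=z_t-\mu_t$ and $\Theta=\xi^\top(g-\tilde g)$. Define
$$p_t=n^{-1/2}\sum_{u\ne t}\xi_{tu}z_u .$$
This is an isotropic Gaussian vector independent of $(z_t,w_t)$. The difference $\Theta-p_t^\top N_t$ depends only on $w$ and on the windows other than $t$.

Condition on these variables and apply (8) to $ap_t$, where $a\in[0,1]$. For $u\neq t$ and $q\in\{\mu_u,z_u\}$ we have $\|q\|\le2\sqrt n$, so
$$\mathbf E\Big[\frac{q^\top N_t}{\sqrt n}{\rm e}^{{\rm i}a\Theta}\,\Big|\,w\Big]={\rm i}a\,\mathbf E\Big[\frac{q^\top K_tp_t}{\sqrt n}{\rm e}^{{\rm i}a\Theta}\,\Big|\,w\Big]+o(1).\tag{9}$$
The error tends to $0$ in mean, uniformly in $a$.

We apply (9) to both terms of
$$g_{tu}-\tilde g_{tu}=n^{-1/2}(\mu_u^\top N_t+z_t^\top N_u).$$
For the first term, let $u'\notin\{t,u\}$. By (7), both $\mu_u^\top K_tN_u/n$ and $\mu_u^\top K_tz_{u'}/n$ have mean square at most $CL^3/n$. Hence
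$$n^{-1/2}\mu_u^\top K_tp_t=\xi_{tu}\,\mu_u^\top K_t\mu_u/n+o(1).$$
For the second term, $K_u$ is independent of $z_t$ and $z_{u'}$. Both $(z_t^\top K_uz_t-{\rm tr}K_u)/n$ and $z_t^\top K_uz_{u'}/n$ have mean square at most $CL^2/n$. Hence
$$n^{-1/2}z_t^\top K_up_u=\xi_{tu}\,{\rm tr}(K_u)/n+o(1).$$

Put $\sigma_{tu}^2=(\mu_u^\top K_t\mu_u+{\rm tr}K_u)/n$ and $\sigma^2=\sum_{t<u}\xi_{tu}^2\sigma_{tu}^2$. We have shown that $\psi(a)=\mathbf E[{\rm e}^{{\rm i}a\Theta}\mid w]$ satisfies
$$\psi'(a)=-a\sigma^2\psi(a)+o(1)$$
in mean, uniformly in $a$. Since $\psi(0)=1$ and $\sigma^2\ge0$, integration gives $\psi(1)-{\rm e}^{-\sigma^2/2}\to0$ in mean.

Finally,
$$\mu_u^\top K_t\mu_u+{\rm tr}(K_tK_u)=\mathbf E[z_u^\top K_tz_u\mid w].$$
The right-hand side differs from ${\rm tr}K_t$ by a term of mean square at most $CL^2n$. Therefore $\sigma_{tu}^2=1-\gamma_{tu}+o(1)$. ∎

### Proof of Lemma 4(b)

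The matrices $K_t$ may have eigenvalues above $1$, so Lemma 1 does not apply to $I_n-K_t$. We replace them by averages to which it does apply. We drop $t$ when dealing with one window.

*Step 1: constraints on most cells.* The size of the alphabet gives $-\log_2\Pr(y)\le nR+o(n)$ with probability tending to $1$. Markov's inequality and $H(w\mid y)=o(n)$ give the same bound for $-\log_2\Pr(w)$. Markov's inequality also shows that the conditional probability of excess distortion given $w$ is at most $\sqrt{\epsilon_n}$, with probability tending to $1$. Call $w$ *good* if it is regular and has these two properties.

The density of $z$ given $w$, relative to $\mathcal G(0,I_n)$, is at most $1/\Pr(w)$. The corresponding Kullback–Leibler divergence is therefore at most $-\ln\Pr(w)$. Since Gaussians maximize entropy, it is at least $\frac12(\mathbf E[\|z\|^2\mid w]-n-\ln\det K)$.

For regular $w$, the window $x$ lies in the ball of radius $2\sqrt{\lambda_{\max}n}$. Projecting $\hat x$ on this ball does not increase the squared error and bounds it by $Cn$. Hence, uniformly over good $w$,
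$$-\tfrac12\log_2\det K\le nR+o(n),\qquad{\rm tr}(\Sigma^{\rm ok}K)\le nd+o(n).\tag{10}$$

*Step 2: grouping the cells.* Let $B=I_n-K$ for good $w$ and $B=0$ otherwise. Then $\|B\|_F^2\le CL^2n$. Regard $B$ as a random vector in the space of symmetric matrices. Let $\Pi$ project on the $\lceil L^5\rceil$ leading eigenvectors of its second-moment operator. The remaining eigenvalues are at most $Cn/L^3$.

Cut the range of $\Pi$ into cubes of diameter $1$. Let $\omega$ record whether $w$ is good and which cube contains $\Pi B$. It takes at most $\exp(CL^6)$ values.

Put $\bar B=\mathbf E[B\mid\omega]$, so that $\|\Pi(B-\bar B)\|_F\le1$. Subtracting a conditional mean does not increase a second moment. Thus, for every fixed symmetric $Q$,
$$\mathbf E\big({\rm tr}[Q(B-\bar B)]\big)^2\le2\|Q\|_F^2(1+Cn/L^3).$$
Windows are independent. We may therefore use this bound for window $t$ with $Q=B_u$, and for window $u$ with $Q=\bar B_t$. It gives
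$$\mathbf E\big({\rm tr}(B_tB_u)-{\rm tr}(\bar B_t\bar B_u)\big)^2\le Cn^2/L.$$
Hence $\gamma_{tu}-{\rm tr}(\bar B_t\bar B_u)/n\to0$ in probability.

*Step 3: the averaged matrices.* With probability tending to $1$, $\omega$ corresponds to good cells and $\Pr(\omega)\ge\exp(-L^7)$. Fix such a value. By concavity of $\ln\det$, the matrix $\bar K=\mathbf E[K\mid\omega]=I_n-\bar B$ satisfies (10).

Let $\Delta=\mathbf E[zz^\top\mid\omega]-I_n$. For symmetric $Q$ with $\|Q\|_F=1$, diagonalization gives $\mathbf E\exp\big(\frac14(z^\top Qz-{\rm tr}Q)\big)\le2$. Jensen's inequality given $\omega$ yields ${\rm tr}(Q\Delta)\le4\ln(2/\Pr(\omega))$. Thus $\|\Delta\|_F\le CL^7$.

Since $\bar K\preceq I_n+\Delta$, the matrix $\bar B+\Delta$ is positive semidefinite. The positive part $S$ of $\bar B$ is the positive semidefinite matrix nearest to $\bar B$, so $\|S-\bar B\|_F\le CL^7$. Also $0\prec I_n-S\preceq\bar K$, and
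$$\ln\det\bar K-\ln\det(I_n-S)\le{\rm tr}(S-\bar B)\le CL^7\sqrt n .$$
Lemma 1 applies to any sequence of such matrices $S$. It gives $\|S\|_F^2\le n(\eta+o(1))$, uniformly in $\omega$. Consequently
$$0\le{\rm tr}(S_tS_u)\le n(\eta+o(1)),\qquad{\rm tr}(\bar B_t\bar B_u)={\rm tr}(S_tS_u)+o(n).$$
Together with Step 2, this proves the claim. ∎

### Proof of Lemma 5

By Lemma 4(b), we may clip each $\gamma_{tu}$ to $[0,\eta]$ without affecting Lemma 4(a). Let $F^\sharp(e,\tilde g,\gamma)$ be the average of $F(e,\cdot)$ under $\mathcal G(\tilde g,{\rm diag}(1-\gamma))$. This function is bounded and continuous.

The vector $e$ differs from a function of $w$ by $o(1)$ in probability, and the Fourier transform of $F$ is integrable. Fourier inversion, Lemma 4(a) and dominated convergence give
$$\mathbf E[F(e,g)\mid w]-F^\sharp(e,\tilde g,\gamma)\to0\quad\text{in mean square.}\tag{11}$$

The vector $(e,\tilde g,\gamma,g)$ is tight. Pass to any subsequence along which it converges in distribution, and call the limit $(e_\infty,\tilde g_\infty,\gamma_\infty,g_\infty)$. By the ordinary central limit theorem, $(e_\infty,g_\infty)$ is standard Gaussian. By Lemma 4(a), the law of $g_\infty$ given the other three variables is $\mathcal G(\tilde g_\infty,{\rm diag}(1-\gamma_\infty))$.

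Since $\gamma_\infty\le\eta$, we can realize $g_\infty$ as $g'+g''$ in two stages. First draw $g'$ from $\mathcal G(\tilde g_\infty,{\rm diag}(\eta-\gamma_\infty))$. Then add an independent $g''\sim\mathcal G(0,(1-\eta)I_k)$. Dividing characteristic functions shows that $(e_\infty,g')$ has the Gaussian law specified before the Lemma. Moreover,
$$F^\sharp(e_\infty,\tilde g_\infty,\gamma_\infty)=\mathbf E[\bar F(e_\infty,g')\mid e_\infty,\tilde g_\infty,\gamma_\infty].$$
Apply Jensen's inequality to this identity, and again to pass from $w$ to $y$. With (11), this proves the first claim.

For an efficient scheme, $\hat g=\mathbf E[\tilde g\mid y]$ and $\mathbf E[\hat g_{tu}^2]={\rm tr}(M^2)/n\to\eta$. The fourth moments of $g$, and hence of $\tilde g$, are bounded. Therefore
$$\mathbf E[\hat g_{tu}^2]+\mathbf E[(\tilde g_{tu}-\hat g_{tu})^2]=\mathbf E[\tilde g_{tu}^2]\to1-\mathbf E[1-\gamma_{\infty,tu}]\le\eta .$$
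This forces $\gamma_{\infty,tu}=\eta$ almost surely and $\tilde g-\hat g\to0$ in mean square. Since $\hat e-e\to0$ in probability, the convergence in distribution follows. In (11) we may now replace $F^\sharp$ by $\bar F(\hat e,\hat g)$ and then condition on $y$. ∎

### Proof of Theorem 1

Let $Z$ be the $n\times m$ matrix with columns $z_t$. By rotation invariance, the law of $Z$ given $Z^\top Z$ is the same under both hypotheses. The likelihood ratio of the raw data is thus $\Lambda=f_n^{\rm ko}(e,g)/f_n^{\rm ok}(e,g)$, the ratio of the densities of $(e,g)$.

Under the anomaly, $Z^\top Z$ is distributed as $\sum_j(1+a_j)q_jq_j^\top$ with independent $q_j\sim\mathcal G(0,I_m)$. At a symmetric matrix $Q$ with eigenvalues $\xi_l$, the characteristic function of $(Z^\top Z-nI_m)/\sqrt n$ is
$$\prod_{l,j}{\rm e}^{-{\rm i}\xi_l(1+a_j)/\sqrt n}\Big(1-\frac{2{\rm i}\xi_l(1+a_j)}{\sqrt n}\Big)^{-1/2}.$$
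Since $\max_j|a_j|=o(\sqrt n)$, it tends to $\exp(-(1+v)\|Q\|_F^2)$.

By the Cauchy–Schwarz inequality, at least $n/(4+4v_n)$ of the numbers $1+a_j$ are at least $1/2$. The modulus of the product is therefore at most $(1+\|Q\|_F^2/n)^{-n/C}$. This bound decreases with $n$ and is integrable for large $n$.

Fourier inversion and Scheffé's lemma show that $f_n^{\rm ko}$ converges in $L^1$ to the density $f^{\rm ko}$ of $\mathcal G(0,(1+v)I_{m+k})$. Taking $A=0$ shows that $f_n^{\rm ok}$ converges in $L^1$ to the standard Gaussian density $f^{\rm ok}$.

Put $\ell=f^{\rm ko}/f^{\rm ok}$. For smooth, compactly supported $F$,
$$\mathbf E|\Lambda-F(e,g)|\to\int|\ell-F|\,f^{\rm ok},\tag{12}$$
and the limit can be made arbitrarily small.

The average $\bar\ell$ is the likelihood ratio of $(e',g')$ when the law of $(e',g'+g'')$ is changed to $f^{\rm ko}$ and the conditional law of $g'$ is kept. That conditional law is $\mathcal G(\eta(g'+g''),\eta(1-\eta)I_k)$. The entries of $e'$ and $g'$ then have variances $1+v$ and $\eta(1+v\eta)$. Hence
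$$2\ln\bar\ell(e',g')=\frac v{1+v}\|e'\|^2+\frac v{1+v\eta}\|g'\|^2+\text{constant}.$$
It follows that some $\ell_0>0$ satisfies $\Pr\{\bar\ell>\ell_0\}=\alpha$ and $\mathbf E[\bar\ell\,\mathbf 1\{\bar\ell>\ell_0\}]=\beta$.

The likelihood ratio of the compressed data is $\Lambda^y=\mathbf E[\Lambda\mid y]$. Every detector satisfies
$$P_{\rm d}\le\ell_0P_{\rm fa}+\mathbf E(\Lambda^y-\ell_0)_+ .\tag{13}$$
The function $(\cdot-\ell_0)_+$ is convex and $1$-Lipschitz. By (12) and Lemma 5,
$$\limsup P_{\rm d}\le\ell_0\alpha+\mathbf E(\bar\ell-\ell_0)_+=\beta .$$
This proves (a).

The alarm event in (5) is $\{\bar\ell(\hat e,\hat g)>\ell_0\}$. By Lemma 5, its probability on normal windows tends to $\alpha$. By Lemma 5 and (12),
$$P_{\rm d}\to\mathbf E[\ell(e',g'+g'')\,\mathbf 1\{\bar\ell(e',g')>\ell_0\}]=\beta .$$
This proves (b). ∎

### Proof of Theorem 2

Let $\Lambda$ again be the likelihood ratio of the raw data, and put $b=\tau/2$.

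*Step 1: $\mathbf E[\Lambda^2]\to{\rm e}^{b^2}$.* For one window, the mean of the product of the likelihood ratios of covariances $I_n+Q$ and $I_n+Q'$ is $\det(I_n-QQ')^{-1/2}$, provided $\|Q\|_{\rm op},\|Q'\|_{\rm op}<1$. Hence
$$\mathbf E[\Lambda^2]=\mathbf E_U[{\rm e}^{-mX/2}],\qquad X=\ln\det(I_n-AB),\qquad B=UAU^\top .$$
Changing the sign of a column of $U$ leaves $B$ unchanged, so we may take $U$ uniform on $SO(n)$. We use the following concentration bound [14, Chapter 5]. If a function $F$ on $SO(n)$ has Lipschitz constant $\ell_F$ in the Frobenius norm, then
$$\mathbf E\,{\rm e}^{F-\mathbf EF}\le{\rm e}^{C\ell_F^2/n},\qquad{\rm Var}\,F\le C\ell_F^2/n.\tag{14}$$

Put $Y={\rm tr}(AB)$, which has mean $0$. On the convex set $\|B\|_{\rm op}\le\|A\|_{\rm op}$, the gradients of $X$ and $X+Y$ with respect to $B$ have norms $O(\sqrt n\,m^{-1/2})$ and $O(\sqrt n\,m^{-3/2})$. The map $U\mapsto B$ has Lipschitz constant $O(m^{-1/2})$. By (14),
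$$0\le\ln\mathbf E[{\rm e}^X]-\mathbf EX=O(m^{-2}),\qquad{\rm Var}(X+Y)=O(m^{-4}),$$
and every exponential moment of $m(X-\mathbf EX)$ is bounded.

Let $P_l$ be the $l$-th elementary symmetric polynomial of the $a_j$. The principal minors of $B$ of order $l$ have equal means and sum to $P_l$. This gives the identity, familiar from [15],
$$\mathbf E[{\rm e}^X]=\sum_{l=0}^n(-1)^lP_l^2\Big/\binom nl .$$
Since ${\rm tr}A=0$, we have $P_1=0$ and $|\prod_j(1+\xi a_j)|\le\exp(|\xi|^2nv_n/2)$ for complex $\xi$. Cauchy's estimate gives $P_l^2\le({\rm e}nv_n/l)^l$. As $\binom nl\ge(n/l)^l$, the $l$-th term has modulus at most $({\rm e}v_n)^l$. Therefore $\mathbf E[{\rm e}^X]=1+O(m^{-2})$ and $m\mathbf EX\to0$. It follows that $m(X+Y)\to0$ in probability.

It remains to find the law of $Y$, which we do by the method of [16]. The traceless symmetric matrices form an irreducible representation of $SO(n)$ of dimension $(n+2)(n-1)/2$. The covariance of $B$ is a multiple of the identity on this space, so
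$$\mathbf E[Y^2]=\frac{2n^2v_n^2}{(n+2)(n-1)},\qquad\mathbf E[(mY/2)^2]\to2b^2 .$$
Let $\Omega$ range over an orthonormal basis of the antisymmetric matrices, and let brackets denote commutators. Then $\sum_\Omega[\Omega,[\Omega,B]]=-nB$. Thus the Laplacian of $Y$ on $SO(n)$ is $-nY$, and its squared gradient is $\|[A,B]\|_F^2$. Integration by parts gives, for smooth $\psi$,
$$\mathbf E[Y\psi(Y)]=\mathbf E\big[n^{-1}\|[A,B]\|_F^2\,\psi'(Y)\big].$$
The factor $n^{-1}\|[A,B]\|_F^2$ has mean $\mathbf E[Y^2]$. Its Lipschitz constant is $O(m^{-2}n^{-1/2})$, so (14) bounds its standard deviation by $O(m^{-2}n^{-1})$.

Taking $\psi(Y)={\rm e}^{{\rm i}amY/2}$ gives the differential equation of a Gaussian characteristic function, up to a vanishing error. Hence $mY/2$ converges in distribution to $\mathcal G(0,2b^2)$. The bounded exponential moments now give $\mathbf E[\Lambda^2]\to{\rm e}^{b^2}$.

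*Step 2: sums over disjoint pairs.* Let $V_t=z_tz_t^\top-I_n$ and $h_{tu}={\rm tr}(V_tV_u)/n$. Then $h_{tu}-(g_{tu}^2-1)\to0$ in mean square, and each moment of $h_{tu}$ is bounded. Put $H_0=1$ and
$$H_l=m^{-l}\sum\,\prod h_{tu},$$
where the sum is over all sets of $l$ disjoint pairs of windows and the product is over the pairs in the set.

Define $\hat h_{tu}$ and $\hat H_l$ in the same way from $\mathbf E[V_t\mid y_t]$. By independence, $\hat h_{tu}=\mathbf E[h_{tu}\mid y]$ and $\hat H_l=\mathbf E[H_l\mid y]$.

Define polynomials $W_l^\sigma$ by $\exp(aT-a^2\sigma^2/2)=\sum_la^lW_l^\sigma(T)$. Pass to any subsequence along which $\mathbf E[\hat H_1^2]\to\sigma^2$. We claim that all mixed moments of the $\hat H_l$ converge to those of the $W_l^\sigma(T)$, where $T\sim\mathcal G(0,\sigma^2)$. This is a triangular-array version of a classical fact on symmetric statistics [17].

To prove it, expand $\mathbf E\prod_i\hat H_{l_i}$. Each term is a multigraph on the windows with $J=\sum_il_i$ edges and weight $m^{-J}$.

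- A term with a vertex of degree $1$ is zero.
- Among the other terms, those with a vertex of degree at least $3$ have fewer than $J$ vertices. They contribute $O(1/m)$ in total.
- The remaining graphs are disjoint unions of cycles. The mean of a cycle of length $j$ is $n^{-j}$ times the trace of a product of $j$ covariance operators of the matrices $\mathbf E[V_t\mid y_t]$. These operators have norm at most $2$ and act on a space of dimension at most $n^2$. The mean is thus at most $2^jn^{2-j}$ in modulus, which vanishes for $j\ge3$.

Only disjoint double edges survive, and the two edges of each come from different factors. The limit is $\sigma^J/\prod_il_i!$ times the number of pairings of the $J$ edges with no pair inside one factor. By Wick's formula, this is $\mathbf E\prod_iW_{l_i}^\sigma(T)$, as claimed.

The same argument applies to the $H_l$, with $\sigma=1$. In particular, $\mathbf E[H_lH_{l'}]$ tends to $1/l!$ if $l=l'$ and to $0$ otherwise.

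*Step 3: the likelihood ratio.* Under the anomaly, $h_{tu}$ has mean $v_n$ for every $U$, and disjoint pairs are independent given $U$. Hence $\mathbf E[\Lambda H_l]\to b^l/l!$. With Step 1,
$$\mathbf E\Big(\Lambda-\sum_{l\le l_0}b^lH_l\Big)^2\to\sum_{l>l_0}\frac{b^{2l}}{l!}.$$
Conditioning on $y$ does not increase this error. By Step 2, $\hat H_1$ converges in distribution to $T$, and $\hat H_l-W_l^\sigma(\hat H_1)\to0$ in mean square. Letting $l_0\to\infty$, we obtain
$$(\hat H_1,\Lambda^y)\to\big(T,\exp(bT-b^2\sigma^2/2)\big)\quad\text{in distribution,}\tag{15}$$
with $\Lambda^y$ bounded in mean square. Inequality (13), with the Neyman–Pearson threshold of this limit, gives
$$\limsup P_{\rm d}\le\Phi(\Phi^{-1}(\alpha)+b\sigma).$$
For raw data the same holds with $\sigma=1$, and thresholding $H_1$ attains it.

*Step 4: the value of $\sigma$.* For each $n$, choose the pair of windows that maximizes $\mathbf E[\hat h_{tu}^2]$. Their encoders form an $(R,d)$-scheme with two windows. Approximate $g_{tu}^2-1$ in mean square by smooth, compactly supported functions of $(e,g)$. Bounded moments make this approximation uniform for large $n$. Lemma 5, with $\Psi$ the square, gives
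$$\limsup\max_{t<u}\mathbf E[\hat h_{tu}^2]\le\mathbf E[((g')^2-\eta)^2]=2\eta^2 .$$
Terms belonging to different pairs are orthogonal, so $\sigma\le\eta$. This proves (a).

For an efficient scheme, the same approximation and the second part of Lemma 5 give $\hat h_{tu}-(\hat g_{tu}^2-\eta)\to0$ in mean square. Hence $\sigma=\eta$.

Consider the orthogonal projection on the functions of $(y_t,y_u)$ that have zero mean given either argument. It fixes $\hat h_{tu}$, and it maps $\hat g_{tu}^2-\eta$ to ${\rm tr}[(c_tc_t^\top-M)(c_uc_u^\top-M)]/n$. These two images therefore differ by $o(1)$ in mean square. By orthogonality of different pairs, the score in (6) differs from $\hat H_1/\eta$ by $o(1)$ in mean square. Part (b) now follows from (15). ∎

### Proof of Theorem 3

We have $s^2=\phi(r(s))$ with $\phi(\rho)=(1-2^{-2\rho})^2$. The function $\phi$ is bounded and increasing, strictly convex for $\rho<1/2$, and strictly concave for $\rho>1/2$. The tangent through the origin touches it at $R^*$, so its concave envelope is $\eta_{\max}$.

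Jensen's inequality gives $\eta(R,d)\le\eta_{\max}(R)$. For $d=1$ the distortion constraint is void. Equality is then attained by a constant $s$ if $R\ge R^*$. If $R<R^*$, it is attained by taking $s=s^*$ with probability $R/R^*$ and $s=0$ otherwise. This proves (a).

The tangent to $\eta_{\max}$ at $R$ meets $\phi$ only at $R$ if $R>R^*$, and only at $0$ and $R^*$ if $R\le R^*$. Thus an allocation of rate $R$ attains $\eta_{\max}(R)$ exactly when $s$ is constant (for $R\ge R^*$) or $s\in\{0,s^*\}$ (for $R<R^*$). The function $s_\theta$ is almost surely a positive constant exactly when $\nu$ is a point mass. With (2), this proves (b).

For (c), the function $q(s)=r(s)/s$ has a power series with positive coefficients, so it is increasing and convex. The assumptions on $d$ give $1-d\le s_d\le s^*$. The intercept $q(s)-sq'(s)$ of its tangent is decreasing in $s$ and vanishes at $s^*$. It is therefore nonnegative at $s_d$.

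A feasible allocation has $\mathbf E[s]\ge1-d$. Bounding $q$ from below by its tangent at $s_d$ gives
$$(1-d)q(s_d)=R\ge\mathbf E[sq(s)]\ge(1-d)\big(q(s_d)-s_dq'(s_d)\big)+q'(s_d)\mathbf E[s^2].$$
Hence $\mathbf E[s^2]\le(1-d)s_d$. Equality holds when $s=s_d$ with probability $(1-d)/s_d$ and $s=0$ otherwise. At $d=d^*$ this value is $\eta_{\max}(R)$, and $\eta$ is nondecreasing in $d$. ∎

## References

[1] A. Marchioni, A. Enttsel, M. Mangia, R. Rovatti, and G. Setti, "Anomaly detection based on compressed data: an information theoretic characterization," arXiv:2110.02579, 2021.

[2] A. Enttsel, A. Marchioni, A. Zanellini, M. Mangia, G. Setti, and R. Rovatti, "RDD: Pareto analysis of the rate-distortion-distinguishability trade-off," arXiv:2509.24805, 2025.

[3] R. Ahlswede and I. Csiszár, "Hypothesis testing with communication constraints," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[4] J. Acharya, C. L. Canonne, and H. Tyagi, "Distributed signal detection under communication constraints," in *Proc. Conf. Learning Theory*, 2020.

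[5] B. Szabó, L. Vuursteen, and H. van Zanten, "Optimal high-dimensional and nonparametric distributed testing under communication constraints," arXiv:2202.00968, 2022.

[6] T. T. Cai and Z. Ma, "Optimal hypothesis testing for high dimensional covariance matrices," *Bernoulli*, vol. 19, pp. 2359–2388, 2013.

[7] P. R. Hansen, W. Ploberger, and C. Tong, "Local optimality and rigidity of Frobenius tests for dense high-dimensional covariance alternatives," arXiv:2609.27200, 2026.

[8] O. Ordentlich and Y. Polyanskiy, "Optimal quantization for matrix multiplication," arXiv:2410.13780, 2024.

[9] P. A. Chou, T. Lookabaugh, and R. M. Gray, "Entropy-constrained vector quantization," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 37, 1989.

[10] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probab. Theory Relat. Fields*, vol. 176, 2020.

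[11] P. Diaconis and D. Freedman, "Asymptotics of graphical projection pursuit," *Ann. Statist.*, vol. 12, 1984.

[12] S. Chatterjee, "Spin glasses and Stein's method," *Probab. Theory Relat. Fields*, vol. 148, 2010.

[13] T. M. Cover and J. A. Thomas, *Elements of Information Theory*. Wiley, 1991, ch. 13.

[14] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[15] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Finite free convolutions of polynomials," *Probab. Theory Relat. Fields*, vol. 182, 2022.

[16] E. S. Meckes, "On the approximate normality of eigenfunctions of the Laplacian," *Trans. Amer. Math. Soc.*, vol. 361, 2009.

[17] H. Rubin and R. A. Vitale, "Asymptotic distribution of symmetric statistics," *Ann. Statist.*, vol. 8, 1980.
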